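\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}

\title{The Computational Cost of Removing Sampler Stochasticity\\ in Diffusion RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
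\maketitle

\begin{abstract}
Diffusion models are fine-tuned with stochastic (SDE) samplers and deployed with deterministic (ODE) samplers, and the change of sampler opens a \textbf{reward gap}. We ask whether \emph{any} ODE sampler of polynomial size can close it, where an ODE sampler is one whose steps are short enough to be invertible. The answer depends on which KL divergence regularizes the fine-tuning. For the divergence between output laws, it is no. Under a standard cryptographic assumption (SXDH), we construct prompts and an efficiently computable reward in $[0,1]$ for which an SDE sampler in dimension $d$ earns $1-o(1)$ at divergence $d^{\delta}$, for any $\delta>0$, while every polynomial-size ODE sampler earns $O((1+\KL)/d)$. For the path-space divergence, it is yes, unconditionally. Every SDE sampler can be compiled in polynomial time into an ODE sampler of the same dimension that has nearly the same Lipschitz rewards, and whose output divergence exceeds the path-space divergence by at most $\varepsilon$. Finally, polynomial-size ODE samplers can reproduce the output laws of all polynomial-size SDE samplers if and only if one-way functions do not exist.
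\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) adapts a diffusion model by maximizing a reward, usually with a KL penalty that protects the diversity of the pretrained model. Algorithms such as DDPO \citep{ddpo}, DPOK \citep{dpok} and Flow-GRPO \citep{flowgrpo} need a random policy, so they train an SDE sampler with stochasticity $\eta>0$. The trained network is then run as an ODE, with $\eta=0$.

\citet{sheng} named the resulting difference the \emph{reward gap}. They computed it in Gaussian examples and bounded it for Lipschitz networks by Gr\"onwall's inequality. Their general bound does not vanish, and it concerns the ODE that reuses the trained network. One may hope to do better by correcting or retraining that network. If size is no concern, one can: the fine-tuned process has a probability-flow ODE of its own, with the same output law \citep{song}. But that ODE needs the scores of the fine-tuned marginals, which the trained network does not supply. The remaining question is computational:

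\begin{center}
\begin{minipage}{0.8\linewidth}\centering
\textbf{Can the gains of SDE fine-tuning always be kept by some ODE sampler of polynomial size?}
\end{minipage}
\end{center}

We answer it in three parts.

\begin{itemize}[itemsep=0.4em]
\item \textbf{Hardness.} For the objective of \citet{sheng}, which penalizes the KL divergence between output laws, the entire gain can be lost. In our example the reward lies in $[0,1]$, an SDE sampler has objective value $1-o(1)$, and every polynomial-size ODE sampler has value $O(1/d)$ (Theorem~\ref{hard}). The pretrained model is a standard Gaussian, the reward is a polynomial-size network, and nothing in either network is secret.

\item \textbf{Conversion.} If the penalty is the path-space KL divergence, nothing need be lost. Any SDE sampler, optimal or not, can be compiled into an ODE sampler on the same space with reward gap at most $\varepsilon$ for all $1$-Lipschitz rewards. Its output divergence is at most the path-space divergence plus $\varepsilon$ (Theorem~\ref{convert}).

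\item \textbf{Equivalence.} Efficient SDE samplers can always be replaced by efficient ODE samplers, in total variation or in KL, exactly when one-way functions do not exist (Theorem~\ref{owf}). In particular, the hardness theorem requires some cryptographic assumption.
\end{itemize}

The common mechanism is that an ODE sampler knows the likelihood of its own output, so it \emph{certifies} its diversity. An SDE sampler can forget its intermediate work, and can be diverse without any certificate. Path-space KL is itself a certificate, and the compiler turns it into entropy of a deterministic flow.

\medskip
\noindent{\bf Related Literature.} \citet{adjoint} show that the exact optimizer of the path-space objective under the memoryless noise schedule can be sampled at any stochasticity. That result does not cover other policies or bound the size of the optimizer. \citet{cont} studies ODEs that mimic the marginals of a diffusion, and \citet{guo} compare path-space and output divergences. The expressivity of invertible flows has been studied under constraints on conditioning or architecture \citep{koehler,lee,verine,iske}. Known hardness results for diffusions concern learning or representing the score of the noising process \citep{mjsong,dogariu}, or posterior sampling by any algorithm \citep{gupta}. Our lower bound allows every polynomial-size velocity field and exponentially bad conditioning, on a task that is easy for an SDE.

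The closest ideas come from cryptography. Pseudorandom strings can be sampled but not compressed \citep{gs}, and Theorem~\ref{owf}(i) adapts that argument; see also \citet{agrikola}. It does not give Theorem~\ref{hard}, because no efficient reward recognizes pseudorandom strings. \citet{wee} and \citet{hlr} separate compressibility from pseudoentropy, with an oracle and a shared random string respectively. For RLHF we must also exclude samplers that discard all but an exponentially small part of the target. We do this by switching to a lossy mode, as in \citet{pw}, using the rank-hiding argument of \citet{bhho} and \citet{ns}.

The compiler combines bits-back coding \citep{hinton,townsend}, deterministic versions of Markov transitions \citep{murray,neal}, and the storage of stacks in real numbers \citep{moore}. Path weights for stochastic flows appear in \citet{snf}. Our construction needs no auxiliary coordinates, and each of its steps is a near-identity ReLU map. The view of noise as erasure goes back to \citet{landauer}.

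\medskip
\noindent{\bf Organization of the paper.} Section~\ref{prelim} defines the samplers, objectives and assumptions. Section~\ref{sc3} presents the hard example, and Section~\ref{sc4} presents the compiler and the equivalence. Section~\ref{concl} concludes. Proofs are in the appendices.

\section{Preliminaries}\label{prelim}

We write $\gamma$ for the standard Gaussian law on $\R^d$, $h$ for differential entropy and $H$ for Shannon entropy. Logarithms are natural unless a base is shown. Families are indexed by an infinite set of dimensions $d$, and $\negl$ denotes a quantity of order $d^{-\omega(1)}$.

\subsection{Samplers and Their Discretization}

Take the variance preserving model with forward process $dX_t=-X_t\,dt+\sqrt2\,dB_t$, horizon $1$ and data law $\gamma$. The pretrained score is $-y$. Given a prompt $c$, a fine-tuned score $s_\theta$ is sampled at stochasticity $\eta\ge0$ by
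\[
dY_t=\big(Y_t+(1+\eta^2)s_\theta(1-t,Y_t,c)\big)\,dt+\sqrt2\,\eta\,dB_t,\qquad Y_0\sim\gamma .
\]
We use $N$ steps and integrate the pretrained part exactly:
\begin{equation}\label{scheme}
Y_{j+1}=\rho Y_j+u_j(Y_j,c)+\sigma\xi_j,\qquad \rho=e^{-\eta^2/N},\quad \sigma^2=1-\rho^2 .
\end{equation}
Here $Y_0,\xi_0,\xi_1,\dots$ are independent with law $\gamma$, and $u_j(y,c)=\frac{1+\eta^2}{N}\big(s_\theta(1-j/N,y,c)+y\big)$. The pretrained model has $u_j=0$ and outputs $\gamma$ for every $\eta$.

\begin{definition}\label{defsampler}
A \emph{network} is a feedforward ReLU network with rational weights, whose inputs are $y\in\R^d$ and a bit string $c$. Its size is its description length.
\begin{enumerate}
\item An \emph{$\eta$-sampler} is a scheme \eqref{scheme} in which each $u_j$ is a network that is $\frac12$-Lipschitz in $y$ for every $c$. Its size is $d+N$ plus the sizes of the $u_j$.
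\item An \emph{ODE sampler} is a $0$-sampler. Its steps are $y\mapsto y+u_j(y,c)$.
\item A family of samplers is \emph{polynomial} if its size is at most $\poly(d)$. When $\eta>0$, we also require $|u_j(0,c)|+\E|Y_j|^4\le\poly(d)$ for all $j$ and $c$.
\end{enumerate}
\end{definition}

\begin{remark}
The constant $\frac12$ only says that the steps resolve the dynamics. It holds for an $L$-Lipschitz score once $N\ge2(1+\eta^2)(L+1)$, so $L$ may be any polynomial. Sufficiently short DDIM and Runge--Kutta steps have the same form. Steps are taken in exact arithmetic. Generators that fold space, such as general one-step distillations, are not ODE samplers in this sense.
\end{remark}

\subsection{Diffusion RLHF}

Fix a prompt distribution and a reward $r_c(y)$. For a sampler with output laws $\mu=(\mu_c)$, put
\begin{equation}\label{objective}
\cR(\mu)=\E_c\int r_c\,d\mu_c,\qquad \cD(\mu)=\E_c\,\KL(\mu_c\|\gamma),\qquad F_\beta(\mu)=\cR(\mu)-\beta\,\cD(\mu).
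\end{equation}
This is the objective of \citet{sheng}, averaged over prompts. Algorithms usually replace $\cD$ by the divergence between the fine-tuned and pretrained path laws. For $\eta>0$ this is
\[
\cD^{\rm path}(\mu)=\sum_{j<N}\frac{\E|u_j(Y_j,c)|^2}{2\sigma^2}\ \ge\ \cD(\mu),\qquad F_\beta^{\rm path}(\mu)=\cR(\mu)-\beta\,\cD^{\rm path}(\mu).
\]
We reserve $\mu$ for SDE samplers and $\nu$ for ODE samplers. The reward gap between them is $|\cR(\mu)-\cR(\nu)|$.

\subsection{Cryptographic Assumptions}

Two families of distributions are \emph{indistinguishable} if every polynomial-size circuit family tells them apart with advantage at most $\negl$. We use the symmetric external Diffie--Hellman assumption \citep[see][]{groth}. Its parameter $\lambda$ will be polynomially related to $d$.

\begin{assumption}[SXDH]\label{sxdh}
For infinitely many $\lambda$ there are groups $G_1,G_2,G_T$ of prime order $q\in[2^{\lambda}/8,2^\lambda]$, generators $g_1,g_2$ of $G_1,G_2$, and a nondegenerate bilinear map $e:G_1\times G_2\to G_T$, such that:
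\begin{enumerate}
\item Elements of $G_1$ have unique $\lambda$-bit encodings. Recognizing encodings, testing equality, the group operations and $e$ have circuits of size $\poly(\lambda)$.
\item For $i=1,2$ and uniform $x,y,z\in\mathbb Z_q$, the triples $(g_i^x,g_i^y,g_i^{xy})$ and $(g_i^x,g_i^y,g_i^z)$ are indistinguishable.
\end{enumerate}
\end{assumption}

The standard candidates with these encodings are the prime-order curves of \citet{bn}, with point compression.

A \emph{one-way function} is here a polynomial-size circuit family $(f_n)$ such that, for every polynomial $p$, every polynomial-size circuit family inverts $f_n$ on a uniform input with probability at most $1/p(n)$ for infinitely many $n$. We use two classical theorems. Their reductions work length by length, so they apply in this setting.

\begin{itemize}
\item \citep{hill} If one-way functions exist, there is a polynomial-size family of maps $\{0,1\}^n\to\{0,1\}^{2n}$ with the following property. For every polynomial $p$, every polynomial-size family distinguishes its output from uniform with advantage at most $1/p(n)$ for infinitely many $n$.
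\item \citep{il} If they do not exist, then for every polynomial-size family $(f_n)$ and polynomial $p$ there are randomized polynomial-size circuits $I_n$ as follows. For uniform $x$ and all large $n$, the pair $(I_n(f_n(x)),f_n(x))$ is within $1/p(n)$ of $(x,f_n(x))$ in total variation.
\end{itemize}

\section{Hardness of closing the reward gap}\label{sc3}

\begin{theorem}\label{hard}
Let Assumption~\ref{sxdh} hold, and fix $\delta\in(0,1)$. For infinitely many $d$ there are an efficiently samplable prompt distribution and a $d^3$-Lipschitz reward $r_c:\R^d\to[0,1]$, computed by a polynomial-size network, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The pretrained model has reward $\negl$.
\item For every fixed $\eta>0$ there is a polynomial $\eta$-sampler such that, for all large $d$,
\[
\cR(\mu)\ge1-\frac1d\qquad\text{and}\qquad \cD(\mu)\le d^{\delta}.
\]
\item Every polynomial ODE sampler satisfies, for all large $d$,
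\[
\cR(\nu)\le\frac{50\,(1+\cD(\nu))}{d}.
\]
\end{enumerate}
In particular, if $\beta\ge50/d$ and $\beta=o(d^{-\delta})$, then $F_\beta(\mu)=1-o(1)$, while $F_\beta(\nu)\le50/d$ for every polynomial ODE sampler.
\end{theorem}

No law has objective value above $1$, so the SDE sampler is nearly optimal. An ODE sampler with divergence $o(d)$ has reward gap $1-o(1)$ and improves on the pretrained reward by $o(1)$. This holds whether it reuses the trained network, is distilled from it, or is trained from scratch. We now describe the ingredients. The proofs are deferred to Appendix~\ref{appB}.

\subsection{The prompts and the reward}\label{instance}

Let $n=\lceil\lambda^{1/\delta}\rceil$, $k=16n\lambda$, $m=18n\lambda$ and $d=m+k$. For an array $A$ over $\mathbb Z_q$, write $[A]_i$ for the array obtained by raising $g_i$ to each entry. For $a,b\ge1$ with $a+b\le n$, let $\Pi_{a,b}$ be the law of
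\[
c=([A]_1,[B]_2),\qquad A=U\,\diag(I_a,0)\,V,\qquad B=W\,\diag(0,I_b)\,U^{-1},
\]
where $U,V,W$ are independent and uniform in $\mathrm{GL}_n(\mathbb Z_q)$. Thus $A$ and $B$ have ranks $a$ and $b$, and $BA=0$. \emph{The prompt distribution is $\Pi_{n-1,1}$.}

Split a string in $\{0,1\}^k$ into $16n$ blocks of length $\lambda$. Call it \emph{decodable} if at least $n$ blocks encode elements of $G_1$. The first $n$ such blocks then form a vector $[v]_1$. Let $S_c$ be the set of decodable strings with $Bv=0$. Membership can be tested from the prompt, since
\[
(Bv)_i=0\quad\Longleftrightarrow\quad\prod_j e([v_j]_1,[B_{ij}]_2)=1 .
\]
Write $y=(y',y'')\in\R^m\times\R^k$ and identify signs with bits. The reward is
\begin{equation}\label{reward}
r_c(y)=\mathbf 1\{\mathrm{sgn}(y'')\in S_c\}\cdot\min\big\{1,\ (d^3\min_i|y''_i|-1)_+\big\}.
\end{equation}

\subsection{SDE samplers erase their work}

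Under $\Pi_{n-1,1}$ the image of $A$ is the kernel of $B$. So $[Ax]_1$, with $x$ uniform, is a uniform solution, and it can be computed from the prompt. The difficulty is to get rid of $x$: if it stays in the state, its dependence on the solution costs $\Omega(d)$ nats. Noise removes it.

\begin{proposition}\label{erase}
Fix $\eta>0$. Let $m\ge k$ and $d=m+k$, and let $f_c:\{0,1\}^m\to\{0,1\}^k$ be computed from $c$ and its argument by a polynomial-size circuit. Let $\mu_c^*$ be the law obtained from $\gamma$ by replacing the last $k$ signs with $f_c$ of an independent uniform string. For every $\varepsilon\in[1/\poly(d),1]$ there is a polynomial $\eta$-sampler such that, for every $c$,
\[
\TV(\mu_c,\mu_c^*)\le\varepsilon\qquad\text{and}\qquad\int|y|^4\,d\mu_c=O(d^2).
\]
\end{proposition}

\subsection{ODE samplers certify their divergence}

\begin{proposition}\label{like}
Let an ODE sampler have size $M$, and put $\ell_c=\log(d\nu_c/d\gamma)$. Given the sampler, $c$, an integer $t$, and any approximation of $y$ to $\poly(M,t)$ digits, one can compute in time $\poly(M,t)$ a number $\hat\ell_c(y)$ with $|\hat\ell_c(y)-\ell_c(y)|\le1$. This holds for all $y$ outside a set of measure at most $2^{-t}$ under both $\nu_c$ and $\gamma$.
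\end{proposition}

An ODE sampler that earns reward at a small value of $\ell_c$ therefore proves that the rewarded set is large. But the size of that set is hidden.

\begin{proposition}\label{rank}
Under Assumption~\ref{sxdh}, $\Pi_{n-1,1}$ and $\Pi_{1,n-1}$ are indistinguishable.
\end{proposition}

The rewarded set has Gaussian measure about $q^{-1}$ under the first distribution, and at most $q^{-(n-1)}$ under the second. Since the two are indistinguishable, an ODE sampler must pay on real prompts what it would have to pay on the decoys.

\begin{remark}
Part (iii) uses only the ability to produce a sample together with its log-density in polynomial time, for every prompt. It applies equally to normalizing flows and autoregressive models with that ability.
\end{remark}

\section{Closing the reward gap at path-space cost}\label{sc4}

The positive result does not need Gaussian data or a particular discretization. Let $\mathbb Q_c$ be the path law of
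\[
Y_0\sim\gamma,\qquad Y_{j+1}=m_j(Y_j,c)+\sigma_j\xi_j\quad(j<N),
\]
and let $\mu_c$ be the law of $Y_N$. This includes \eqref{scheme}, DDPM and stochastic gDDIM \citep{gddim}. Let $\mathbb P_c$ be the path law obtained by adding noise to a reference density $p_c$:
\[
Y_N\sim p_c,\qquad Y_j=\bar m_j(Y_{j+1},c)+\bar\sigma_j\bar\xi_j\quad(j<N).
\]
In both chains the noises are independent standard Gaussians.

\begin{assumption}\label{regular}
The following hold for some $M\ge\max\{d,N\}$, all $j$ and all $c$.
\begin{enumerate}
\item The maps $m_j,\bar m_j$ are $M$-Lipschitz and have norm at most $M$ at the origin, and $\sigma_j,\bar\sigma_j\in[1/M,M]$. All four can be evaluated to $t$ digits in time $\poly(M,t)$, from a description and a prompt of length at most $M$.
\item $\E_{\mathbb Q_c}|Y_j|^4\le M$ and $|\nabla\log p_c(y)|\le M(1+|y|)$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{convert}
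Let $d\ge3$ and let Assumption~\ref{regular} hold. For every $\varepsilon\in(0,1)$ one can construct, in time $\poly(M,1/\varepsilon)$, an ODE sampler on $\R^d$ such that for every prompt
\[
W_2(\nu_c,\mu_c)\le\varepsilon\qquad\text{and}\qquad\KL(\nu_c\|p_c)\le\KL(\mathbb Q_c\|\mathbb P_c)+\varepsilon .
\]
\end{theorem}

The construction sees neither the reward nor $p_c$. Its cost is polynomial in the Lipschitz constant, with no Gr\"onwall factor. The proofs for this section are in Appendix~\ref{appC}.

The pretrained chain in \eqref{scheme} is stationary and reversible. It is therefore exactly $\mathbb P_c$, with $p_c=\gamma$, $\bar m_j(y)=\rho y$ and $\bar\sigma_j=\sigma$. This gives the first statement below. The second follows by taking $\varepsilon=d^{-5}$ and applying Theorem~\ref{hard}(iii).

\begin{corollary}\label{cor}
Let $\eta>0$, and let $\mu$ be a polynomial $\eta$-sampler.
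\begin{enumerate}[label=(\roman*)]
\item For every $\varepsilon\ge1/\poly(d)$ there is one polynomial ODE sampler such that, for all $L_r$-Lipschitz rewards and all $\beta\ge0$,
\[
|\cR(\nu)-\cR(\mu)|\le L_r\varepsilon,\qquad F_\beta(\nu)\ge F_\beta^{\rm path}(\mu)-(L_r+\beta)\varepsilon .
\]
\item In the setting of Theorem~\ref{hard}, $\cR(\mu)\le51\,(1+\cD^{\rm path}(\mu))/d$ for all large $d$.
\end{enumerate}
\end{corollary}

So for efficient networks the two regularizers define different problems. Any value of the path-space objective survives the passage to an ODE. In exchange, its best value can be $O(1/d)$ when the best value of \eqref{objective} is $1-o(1)$.

\subsection{Compiling random programs into flows}

\begin{definition}
A \emph{coin program} is a fixed list of instructions acting on a memory of at most $2dk$ bits, which is initially empty. There are two kinds of instruction.
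\begin{enumerate}
\item \emph{Draw}: append a bit that equals $1$ with probability $p$, where $p$ is computed from $c$ and the memory.
\item \emph{Drop}: delete the bit at a specified position, and compute from $c$ and the remaining memory a prediction $p$ for the probability that it was $1$.
\end{enumerate}
Each $p$ is computed by a Boolean circuit and lies in $\{1/K,2/K,\dots,1-1/K\}$, where $K\ge4$. Let $\pi_t$ be the probability that instruction $t$ assigns to the actual value of its bit. The \emph{balance} of a run is
\[
V=\sum_{\text{draws}}\log\frac1{\pi_t}-\sum_{\text{drops}}\log\frac1{\pi_t}.
\]
The program ends with $k$ bits for each coordinate. These name one of the cubes of side $w=2R/2^k$ that tile $[-R,R]^d$, where $R$ is a positive integer. The output $X$ is the center of that cube.
\end{definition}

\begin{proposition}\label{compile}
Let $d\ge3$. From a coin program one can construct an ODE sampler whose output $Y$ satisfies, for every $c$,
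\[
W_2(Y,X)\le w\sqrt d+\varepsilon\qquad\text{and}\qquad h(Y)\ge\E V+d\log w-\varepsilon .
\]
The construction takes time polynomial in the size of the program, $K$, $2^k$, $R$ and $1/\varepsilon$.
\end{proposition}

The flow reads its coins from the low digits of one coordinate, and compresses dropped bits into the low digits of another. Theorem~\ref{convert} follows by drawing $Y_{j+1}$ with the fine-tuned kernel and predicting the dropped $Y_j$ with the noising kernel.

\subsection{Equivalence with one-way functions}

If the predictions were the true posterior probabilities, then $\E V$ would equal $H(X)$ and no entropy would be lost. One-way functions are the only obstacle to computing them.

\begin{theorem}\label{owf}
Fix $\eta>0$.
\begin{enumerate}[label=(\roman*)]
\item If one-way functions exist, there is a polynomial $\eta$-sampler without prompts such that every polynomial ODE sampler has $\TV(\mu,\nu)\ge1-3/d$ for infinitely many $d$.
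\item If they do not exist, take any polynomial $\eta$-sampler, any prompt distribution sampled by polynomial-size circuits, and any $\varepsilon\ge1/\poly(d)$. Then there is a polynomial ODE sampler such that, for all large $d$,
\[
\sup_cW_2(\nu_c,\mu_c)\le\varepsilon,\qquad \E_c\KL(\nu_c\|\mu_c)\le\varepsilon,\qquad \cD(\nu)\le\cD(\mu)+\varepsilon .
\]
\end{enumerate}
\end{theorem}

\section{Conclusion and Further Directions}\label{concl}

Whether ODE inference can be guaranteed after SDE fine-tuning depends on the regularizer. With path-space KL, a polynomial-time conversion always preserves the objective up to $\varepsilon$. With output KL, an efficient SDE sampler can be nearly optimal while, under SXDH, every efficient ODE sampler gains almost nothing.

These are worst-case results on what samplers can represent. The hard reward is artificial, and we do not claim that policy gradients find the good SDE network. The compiled ODE uses a new network and many more steps than the original. It remains open whether a conversion with small overhead exists, and whether Theorem~\ref{hard} follows from one-way functions alone.

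\appendix

\section{Lemmas on ReLU Networks}

\begin{lemma}\label{boolean}
Let $f$ be a Boolean circuit whose inputs are $c$ and the signs of finitely many numbers $y_{i(a)}-\theta_a$, with rational thresholds $\theta_a$. For rational $\tau>0$ put
\[
\Delta(y)=\min_a|y_{i(a)}-\theta_a|,\qquad\chi(y)=\min\{1,(2\Delta(y)/\tau-1)_+\}.
\]
Then $\chi f$ is computed by a network of size polynomial in the description of these data. It is $(2/\tau)$-Lipschitz in $y$, and it equals $f$ where $\Delta\ge\tau$.
\end{lemma}

\begin{proof}
Replace each sign by a ramp with values in $[0,1]$ that is exact at distance at least $\tau/2$ from its threshold. Replace AND by $\min$, OR by $\max$ and NOT by $x\mapsto1-x$. The resulting network $\tilde f$ has values in $[0,1]$ and equals $f$ wherever $\chi>0$. Hence $\chi f=\min\{\chi,\tilde f\}$. On each region of constant signs this function is $0$ or $\chi$, and it vanishes near the boundaries of the regions. So it is $(2/\tau)$-Lipschitz along every segment.
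\end{proof}

\begin{lemma}\label{steps}
Let $\Lambda\ge1$ be an integer. Each of the following maps is a composition of at most $2\Lambda^2$ steps of an ODE sampler, each of polynomial size.
\begin{enumerate}
\item A \emph{shear} $y_i\mapsto y_i+g(y,c)$, where $g$ is a $\Lambda$-Lipschitz network that does not depend on $y_i$.
\item A \emph{stretch} $y_i\mapsto\phi(y_i)$, where $\phi:\R\to\R$ is continuous and piecewise linear, with an explicit list of rational pieces and slopes in $[1/\Lambda,\Lambda]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a shear, add $g/(2\Lambda)$ a total of $2\Lambda$ times. For a stretch, let $\phi_t=(1-t)\,\mathrm{id}+t\phi$ and $J=2\Lambda^2$. The maps $\phi_{(j+1)/J}\circ\phi_{j/J}^{-1}$ compose to $\phi$. Each is piecewise linear with no more pieces than $\phi$, and its slopes differ from $1$ by $|\phi'-1|/(J\phi'_{j/J})\le\frac12$.
\end{proof}

\section{Proofs for Section~\ref{sc3}}\label{appB}

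\subsection{Proof of Proposition~\ref{erase}}

Take a rational $\tau\in[\varepsilon/(8d),\varepsilon/(4d)]$. For $z\in\R^m$, let $G^*(z)\in\R^k$ have moduli $|z_1|,\dots,|z_k|$ and signs $f_c(\mathrm{sgn}\,z)$. Lemma~\ref{boolean} gives networks $F_i$ that equal the $i$-th bit of $f_c(\mathrm{sgn}\,z)$ when all $|z_a|\ge\tau$. Define
\[
G_i(z)=\max\big\{-|z_i|,\ \min\{|z_i|,\ (2F_i(z)-1)/\tau\}\big\}.
\]
Then $|G(z)|\le|z|$, and $G$ is $\Lambda$-Lipschitz with $\Lambda=\poly(d)$. For standard Gaussian $Z$, we have $G(Z)=G^*(Z)$ unless some $|Z_a|\notin[\tau,1/\tau]$. That event has probability at most $2m\tau$.

Choose $N=\poly(d)$ so large that $\sigma\le\tau$ and $\rho\ge0.9$, and put $J=\lceil\log_2(1/\sigma)\rceil$. A linear $u_j$ can replace the factor $\rho$ on either block by any factor in $[\frac12,\frac43]$. A block is \emph{idle} when $u_j$ vanishes on it. Both blocks are idle except in the following four phases, which occupy the last steps.

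\begin{enumerate}
\item \emph{Expand.} Use the factor $\frac43$ on $Y'$ until $Y'=sZ$, where $Z$ is standard Gaussian and $s\ge3\Lambda e^{\eta^2}2^J$.
\item \emph{Write.} In one step, add $SG(Y'/s)$ to $Y''$. The number $S\le e^{\eta^2}2^J$ is fixed below, so this increment is $\frac13$-Lipschitz.
\item \emph{Erase.} Use the factor $\frac12$ on $Y'$ until the coefficient of $Z$ is at most $\sigma\tau$. The rest of $Y'$ is a centered Gaussian independent of $Z$, with variance in $[\sigma^2,\frac43\sigma^2]$ per coordinate. Then take $\lceil\log_{4/3}(1/\sigma)\rceil$ steps with a common factor, chosen so that this variance becomes $1$. Such a factor exists in $[\frac12,\frac43]$ by the intermediate value theorem. The product of these factors is at most $1/\sigma$, so the coefficient of $Z$ ends up at most $\tau$.
\item \emph{Contract.} Use the factor $\frac12$ on $Y''$ for $J$ steps.
\end{enumerate}

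The phases take $O(\log(dN))$ steps, so they fit if $N$ is large enough. If phase~3 has $J'$ steps, set $S=\rho^{-J'}2^J\le e^{\eta^2}2^J$. Apart from the written term, $Y''$ is Gaussian and independent of the whole process $Y'$. Its variance is $1$ before phase~4 and at most $4^{-J}+\frac43\sigma^2$ afterwards. The output is therefore
\[
\big(\theta Z+Z',\ G(Z)+\sigma'Z''\big),\qquad 0\le\theta\le\tau,\quad\sigma'\le2\tau,
\]
with $Z,Z',Z''$ independent standard Gaussians. Its fourth moment is $O(d^2)$, and all intermediate fourth moments are polynomial.

We compare this law with $\mu_c^*$ in total variation. Deleting $\theta Z$ costs at most $\theta\,\E|Z|\le\tau\sqrt m$. Replacing $G$ by $G^*$ costs at most $2m\tau$. Given the signs of $Z$, the coordinates of $G^*(Z)$ are independent signed half-normals, and translating a half-normal by $t$ changes its law by at most $|t|$. So deleting $\sigma'Z''$ costs at most $2k\tau$. What remains has law $\mu_c^*$, and the total cost is at most $3d\tau\le3\varepsilon/4$.

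Finally, round the real weights to $\poly(d)$ bits. The Lipschitz constants were strictly below $\frac12$, and each $u_j$ changes by at most $2^{-\poly(d)}(1+|y|)$. The Gaussian KL formula and Pinsker's inequality show that the path law changes by $\negl$ in total variation. Under the same noises, each $Y_j$ changes by $\negl$ in $L^4$. \qed

\subsection{Proof of Proposition~\ref{like}}

Each step is a bijection, and both it and its inverse are $2$-Lipschitz. The inverse is the limit of the iteration $z\leftarrow y-u_j(z,c)$, which halves the error each time. So the composition $T$ and its inverse are $2^M$-Lipschitz, and both can be evaluated to polynomially many digits in polynomial time. Also $|T(0)|\le2^{\poly(M)}$. At points $y=T(z)$ where $T$ is locally affine,
\begin{equation}\label{cov}
\ell_c(y)=\tfrac12|y|^2-\tfrac12|z|^2-\log|\det DT(z)| .
\end{equation}

The network for $T$ has at most $M$ ReLU units. For each activation pattern, the input to each unit is an affine function of $z$. The nonconstant ones define at most $M2^M$ hyperplanes. If the open ball of radius $\omega$ about $z$ meets none of them, then by induction over the units the activation pattern is constant on that ball.

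Let $E$ consist of the points with $|z|>R$ and the points within $\omega$ of these hyperplanes. First choose $R=2^{\poly(M,t)}$ so that $\{|z|>R\}$ and its image under $T$ have Gaussian measure at most $2^{-t-1}$. The rest of $E$ has volume at most $M2^M\cdot2\omega(2R)^{d-1}$, and $T$ enlarges volumes by at most $2^{Md}$. Hence some $\omega=2^{-\poly(M,t)}$ gives $\nu_c(TE)=\gamma(E)\le2^{-t}$ and $\gamma(TE)\le2^{-t}$.

For $y\notin TE$, compute a rational approximation of $z=T^{-1}(y)$ with error much smaller than $\min\{\omega,1/R\}$. Its activation pattern gives $DT(z)$ exactly, as a rational matrix of polynomial bit length. Now evaluate \eqref{cov}. \qed

\subsection{Proof of Proposition~\ref{rank}}

Let $a\ge2$. Given a triple $(g_1^x,g_1^y,g_1^z)$, set $C=\left(\begin{smallmatrix}1&x\\y&z\end{smallmatrix}\right)$. Sample $U,V,W$ and output $([A]_1,[B]_2)$, where
\[
A=U\,\diag(C,I_{a-2},0)\,V,\qquad B=W\,\diag(0,I_b)\,U^{-1}.
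\]
This is efficient because $A$ is affine in $x,y,z$. Put $a'=a-2+\operatorname{rank}C$, and write $\diag(C,I_{a-2})=P\,\diag(I_{a'},0)\,Q$ with $P,Q\in\mathrm{GL}_a(\mathbb Z_q)$. Given $C$, the matrices $U'=U\diag(P,I)$ and $V'=\diag(Q,I)V$ are independent and uniform. We have $A=U'\diag(I_{a'},0)V'$. Since $a+b\le n$, we also have $B=W\diag(0,I_b)U'^{-1}$. So the output has law $\Pi_{a',b}$.

If $z=xy$, then $a'=a-1$. If $z$ is uniform, then $a'=a$ with probability $1-1/q$. Hence $\Pi_{a,b}$ and $\Pi_{a-1,b}$ are indistinguishable. For $b\ge2$, the same argument with a triple in $G_2$ and $B=W\diag(0,I_{b-2},C)U^{-1}$ applies to $\Pi_{a,b}$ and $\Pi_{a,b-1}$. There are $2(n-2)$ such changes from $\Pi_{n-1,1}$ through $\Pi_{1,1}$ to $\Pi_{1,n-1}$. A distinguisher for the endpoints would give one for some single change, with only a polynomial loss in advantage. \qed

\subsection{Proof of Theorem~\ref{hard}}

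By Lemma~\ref{boolean}, the reward \eqref{reward} is a $d^3$-Lipschitz network of polynomial size. Each block of a uniform string is a valid encoding with probability at least $\frac18$. By Chernoff's bound, the string is decodable with probability at least $1-e^{-n/4}$. Given that it is decodable, $v$ is uniform on $\mathbb Z_q^n$. Therefore
\begin{equation}\label{volume}
\gamma(r_c>0)\le q^{-\operatorname{rank}B}.
\end{equation}
This proves (i).

\medskip\noindent\emph{Part (ii).} The circuit $f_c$ reads its $m=k+2n\lambda$ input bits as a string of length $k$ and $n$ integers of $2\lambda$ bits. It reduces the integers modulo $q$ to obtain $x\in\mathbb Z_q^n$. If the string is decodable, it overwrites the first $n$ valid blocks with $[Ax]_1$. Otherwise it leaves the string unchanged.

Fix $c$ in the support of $\Pi_{n-1,1}$. The output lies in $S_c$ with probability at least $1-e^{-n/4}$. Each value of $Ax$ has probability at most $(1+2^{-\lambda})^nq^{-(n-1)}\le2q^{-(n-1)}$, and each decodable output arises from $q^n$ input strings. So every output has probability at most $2q\cdot2^{-k}$, which means $\mu_c^*\le2q\gamma$. Apply Proposition~\ref{erase} with $\varepsilon=d^{-3}$. Then
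\[
\int r_c\,d\mu_c\ \ge\ 1-e^{-n/4}-2kd^{-3}-\varepsilon\ \ge\ 1-1/d .
\]

Let $\varphi=d\mu_c/d\gamma$ and $E=\{\varphi>4q\}$. We have
\[
\mu_c(E)\le\mu_c^*(E)+\varepsilon\le2q\gamma(E)+\varepsilon\le\tfrac12\mu_c(E)+\varepsilon,
\]
so $\mu_c(E)\le2\varepsilon$. The last step adds Gaussian noise, so $\varphi(y)\le\sigma^{-d}e^{|y|^2/2}$. By the Cauchy--Schwarz inequality,
\[
\KL(\mu_c\|\gamma)\le\log(4q)+2\varepsilon d\log(1/\sigma)+O(d\sqrt\varepsilon)=\log(4q)+o(1)\le\lambda\le d^\delta .
\]

\medskip\noindent\emph{Part (iii).} Put $\Theta=(n-2)\log q-2$. Since $d=34n\lambda$ and $34/\log2<50$, we have $\Theta\ge d/50$ for large $d$. Consider this test on a prompt $c$:
\begin{quote}
Draw $Y\sim\nu_c$ and compute $\hat\ell_c(Y)$ by Proposition~\ref{like} with $t=d$. If $\hat\ell_c(Y)\le\Theta+1$, accept with probability $r_c(Y)$. Otherwise reject.
\end{quote}
Polynomially many digits suffice to run the test with error $\negl$, so it has polynomial size. For $c\sim\Pi_{1,n-1}$, \eqref{volume} bounds its acceptance probability by
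\[
\nu_c(r_c>0,\ \ell_c\le\Theta+2)+\negl\ \le\ e^{\Theta+2}q^{-(n-1)}+\negl\ =\ \negl .
\]
By Proposition~\ref{rank}, it also accepts with probability $\negl$ for $c\sim\Pi_{n-1,1}$. On these prompts, therefore,
\[
\E\big[r_c(Y)\mathbf 1\{\ell_c(Y)\le\Theta\}\big]\le\negl,\qquad\text{and so}\qquad\Pr[\ell_c(Y)>\Theta]\ge\cR(\nu)-\negl .
\]
The negative part of $\ell_c$ has $\nu_c$-mean at most $1/e$, because $x\log x\ge-1/e$. Hence
\[
\cD(\nu)=\E\,\ell_c(Y)\ \ge\ \Theta\big(\cR(\nu)-\negl\big)-\frac1e\ \ge\ \frac d{50}\cR(\nu)-1 .
\]
This is (iii). The last sentence of the theorem follows from (ii) and (iii). \qed

\section{Proofs for Section~\ref{sc4}}\label{appC}

\subsection{Proof of Proposition~\ref{compile}}

We build the sampler from shears and stretches, and then apply Lemma~\ref{steps}. Let the program have $n$ instructions, and let $\tau<\frac14$ be a positive rational to be chosen at the end.

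\medskip\noindent\emph{Step 1: an ideal machine.} Start from a uniform point of $[0,1]^d$. View each coordinate as a stack. The number
\[
\sum_{i=1}^tb_i2^{-i}+2^{-t}u,\qquad u\in(0,1),
\]
represents bits $b_1,\dots,b_t$, with $b_1$ on top, above a \emph{base} $u$. Stack $1$ supplies randomness and stack $2$ receives dropped bits. Stacks $3,\dots,d$ hold the memory, with at most $6k$ bits each. This suffices because $6k(d-2)\ge2dk$. The height of each stack at each time is determined by the list of instructions.

A \emph{move} transfers a top bit $b$ from one stack to another:
\[
\Big(\frac{b+x}2,\ x'\Big)\longmapsto\Big(x,\ \frac{b+x'}2\Big).
\]
Its Jacobian determinant is $1$. For $p\in(0,1)$, let $\phi_p$ be the increasing piecewise linear bijection of $[0,1]$ whose only break is $\phi_p(1-p)=\frac12$. If $u$ is uniform, then $\phi_p(u)=(b+u')/2$, where $b$ is Bernoulli$(p)$ and $u'$ is uniform and independent of $b$. The slope there is $1/(2\pi)$, where $\pi$ is the probability of the value of $b$.

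To \emph{draw}, apply $\phi_p$ to coordinate $1$, and move the new top bit to a memory stack that has room. The base of stack $1$ remains uniform and independent of all bits drawn so far. So the drawn bits have the law prescribed by the program. The log-determinant is $-\log(2\pi_t)$.

To \emph{drop} a bit, move the bits above it to stack $1$, move it to stack $2$, and move the others back. Then apply $\phi_p^{-1}$ to coordinate $2$, followed by $x\mapsto\tau+(1-2\tau)x$. The result is the new base of stack $2$, and it lies in $[\tau,1-\tau]$. The log-determinant is $\log(2\pi_t)+\log(1-2\tau)$.

At the end, put the $k$ output bits of coordinate $i$ on stack $i$, with the most significant on top. To do so, first make all heights equal to $k$. Any two bits can then be exchanged within three stacks. Pile their $3k$ bits on the first stack, transfer them to the third in the desired order using the second as a buffer, and deal them out again. No height ever exceeds $6k$.

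There are $dk$ more draws than drops. The total log-determinant is therefore at least
\begin{equation}\label{logdet}
V-dk\log2-4n\tau .
\end{equation}
The final point lies in the dyadic cube named by the output of the program.

\medskip\noindent\emph{Step 2: shears and stretches.} A move from stack $i$ to stack $j$ consists of four maps:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item halve $y_j$;
\item add $b/2$ to $y_j$, reading $b$ from $y_i$;
\item subtract $b/2$ from $y_i$, reading $b$ from $y_j$;
\item double $y_i$.
\end{enumerate}
To apply $\phi_p$ to coordinate $1$, first add to it the integer $Kp$, read from $c$ and the memory stacks. Then apply the fixed stretch that equals $a+\phi_{a/K}(x-a)$ on $[a,a+1]$ for $a=1,\dots,K-1$. Then subtract $Kp$. The map $\phi_p^{-1}$ on coordinate $2$ is treated in the same way. Extend each stretch with slope $1$ outside the interval on which it is needed.

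Call a run \emph{good} if all bases lie in $[\tau,1-\tau]$ throughout. This concerns at most $n+d$ uniform variables, so it fails with probability at most $2\tau(n+d)$. On a good run, a stack of height $t$ is at distance at least $2^{-6k}\tau$ from all multiples of $2^{-t}$. Lemma~\ref{boolean}, with these multiples as thresholds, makes every reading exact on good runs. The resulting networks have size and Lipschitz constant polynomial in the size of the program, $K$, $2^k$ and $1/\tau$.

We have used $n'=\poly(n,d,k)$ shears and stretches. On \emph{every} input, each of them displaces the point by at most $K$. Almost everywhere, each has log-determinant at most $\log K$ in absolute value, since shears have determinant $1$. Neither $n'$ nor these two bounds depends on $\tau$.

\medskip\noindent\emph{Step 3: the Gaussian input and the errors.} Interpolate the standard normal distribution function linearly, with rational nodes, on an interval of length $O(\sqrt{\log(1/\tau)})$ and with mesh $\poly(\tau)$. Extend the interpolant with slope $1$. This gives a stretch with slopes at least $\poly(\tau)$. For suitable constants, it maps a standard normal to a law that has density at most $1+\tau$, bounded fourth moment, and total variation distance at most $\tau$ from the uniform law on $[0,1]$.

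Apply this stretch to each coordinate, and call the result $U$. Then $h(U)\ge-d\tau$. Couple $U$ with the uniform start of the ideal machine. Except with probability $\zeta\le3\tau(n+d)$, the two agree and the run is good. Let $T$ be the composition built in Step~2. It is bi-Lipschitz, so by \eqref{logdet} and the bounds of Step~2,
\[
h(T(U))=h(U)+\E\log|\det DT(U)|\ \ge\ \E V-dk\log2-O\big((n+d)\tau+\zeta(n+n')\log K\big).
\]
Finish with the stretch $x\mapsto R(2x-1)$ in every coordinate. This adds $d\log(2R)$ to the entropy, and $d\log(2R)-dk\log2=d\log w$.

Off the exceptional event, $|Y-X|\le w\sqrt d$. In all cases $|T(U)|\le|U|+n'K$. By H\"older's inequality, the exceptional event contributes $O(R(\sqrt d+n'K)\zeta^{1/4})$ to $W_2$. An inverse polynomial $\tau$ makes both errors at most $\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{convert}}\label{pfconvert}

Fix $c$ and omit it from the notation. All estimates are uniform in $c$. We write $C_M$ for quantities bounded by a fixed polynomial in $M$. Let $Q(y)$ be the density of $\mathbb Q$ at the path $y=(y_0,\dots,y_N)$. Let $\bar Q(y)$ be the product of the $N$ Gaussian transition densities of $\mathbb P$. Put $\Psi=\log\bar Q-\log Q$. Then
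\begin{equation}\label{pathid}
\KL(\mathbb Q\|\mathbb P)=-\E_{\mathbb Q}\Psi-\int\log p\,d\mu .
\end{equation}
By Assumption~\ref{regular}, $\|\Psi\|_{L^2(\mathbb Q)}\le C_M$.

\medskip\noindent\emph{Step 1: a chain on cubes.} Let $R\ge C_M$ be a power of two. Tile $[-R,R]^d$ by cubes of side $w=R^{-5}$, so that $2^k=2R^6$. Identify cubes with their centers. Let $[y]$ be the cube containing $y$ after its coordinates are clipped to $[-R,R]$. Define a Markov chain by
\[
X_0=[Y_0],\qquad X_{j+1}=[m_j(X_j)+\sigma_j\xi_j],
\]
and let $q$ be its path law. Let $\bar q_j(\cdot\mid x)$ be the law of $[\bar m_j(x)+\bar\sigma_j\bar\xi_j]$. Put
\[
\bar q(x)=\prod_{j<N}\bar q_j(x_j\mid x_{j+1}),\qquad\psi=\log\bar q-\log q+d\log w .
\]

On the box, all the Gaussian log-densities involved are $C_MR$-Lipschitz in both arguments and bounded by $C_MR^2$. Call a path $x$ of cubes \emph{interior} if none of its cubes touches the boundary of the box. For interior $x$ and any path $y$ lying in it,
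\[
q(x)=w^{d(N+1)}Q(y)\,e^{\pm C_MR^{-4}},\qquad\bar q(x)=w^{dN}\bar Q(y)\,e^{\pm C_MR^{-4}} .
\]
Hence $|\psi(x)-\Psi(y)|\le C_MR^{-4}$. By Markov's inequality, $([Y_j])_j$ is interior except with probability $C_MR^{-4}$. So we can couple the chains in such a way that $X=([Y_j])_j$ and this path is interior, outside an event of probability $C_MR^{-4}$.

On all paths $\psi\ge-C_MR^2$, since $q\le1$ and $\bar q\ge w^{dN}e^{-C_MR^2}$. On the exceptional event we use this bound, the $L^2$ bound on $\Psi$, the bound $|X_N|\le R\sqrt d$, and the fourth moment of $Y_N$. This gives
\begin{equation}\label{cubes}
\E_q\psi\ge\E_{\mathbb Q}\Psi-C_MR^{-2},\qquad W_2(X_N,Y_N)\le C_M/R .
\end{equation}

\medskip\noindent\emph{Step 2: a coin program.} Draw $X_0$ bit by bit. For each $j<N$, draw $X_{j+1}$ bit by bit given $X_j$. Then drop the bits of $X_j$ from last to first, predicting each by its conditional probability under $\bar q_j(\cdot\mid X_{j+1})$. This takes $n\le2(N+1)dk$ instructions and at most $2dk$ bits of memory. With exact probabilities, the balance would be $\log\bar q-\log q$.

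Every cube has transition probability at least $e^{-C_MR^2}$, and the transition laws are products over coordinates. So each exact conditional probability $p$ can be approximated in polynomial time. Let $K\ge8$ be a power of two. Replace $p$ by a multiple $\tilde p$ of $1/K$ within $1/K$ of $(1-4/K)p+2/K$. Then $\tilde p$ is admissible and $|\tilde p-p|\le3/K$. Moreover, each value of the bit keeps at least a fraction $1-4/K$ of its probability.

Let $V$ be the balance computed with the rounded probabilities. Under $q$, rounding cannot decrease the expected draw terms, by Gibbs' inequality. It increases each drop term by at most $8/K$. The path law of the rounded program is within $3n/K$ of $q$ in total variation, and $|V|\le n\log K$. For the rounded program we obtain
\[
\E V+d\log w\ \ge\ \E_q\psi-O(n^2\log K/K).
\]
Its output is within $2R\sqrt{3nd/K}$ of $X_N$ in $W_2$.

\medskip\noindent\emph{Step 3: conclusion.} Take $K=\poly(M,R)$ large, and apply Proposition~\ref{compile} with error $1/R$. By \eqref{cubes}, the resulting ODE sampler satisfies
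\[
h(\nu)\ge\E_{\mathbb Q}\Psi-C_M/R,\qquad W_2(\nu,\mu)\le C_M/R .
\]
For any function $g$ with $|\nabla g(y)|\le C_M(1+|y|)$, the mean value theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{cross}
\Big|\int g\,d\nu-\int g\,d\mu\Big|\le C_MW_2(\nu,\mu)\le C_M/R .
\end{equation}
Take $g=\log p$ and use \eqref{pathid}:
\[
\KL(\nu\|p)=-h(\nu)-\int\log p\,d\nu\ \le\ \KL(\mathbb Q\|\mathbb P)+C_M/R .
\]
It remains to choose $R$ of order $C_M/\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{owf}}

\emph{Part (i).} Take the generator $\{0,1\}^n\to\{0,1\}^{2n}$ of \citet{hill}. Pad its input so that $m=k=2n$ and $d=4n$. Proposition~\ref{erase} gives a sampler with $\TV(\mu,\mu^*)\le1/d$. The law $\mu^*$ is carried by a union $S$ of orthants with $\gamma(S)\le2^{-n}$.

Fix a polynomial ODE sampler. Apply Proposition~\ref{like} with $t=d$ to a binary truncation of $y$, and let $E=\{y:\hat\ell(y)\ge\frac n2\log2\}$. Markov's inequality gives $\gamma(E)\le e2^{-n/2}+2^{-d}$. Also
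\[
\nu(S\setminus E)\le e2^{n/2}\gamma(S)+2^{-d}=\negl .
\]
Given a string of length $2n$, use it as the last signs of a Gaussian vector and test membership in $E$. Up to negligible error, this is a polynomial-size test that accepts uniform strings with probability $\gamma(E)$ and generated strings with probability $\mu^*(E)$. So $\mu^*(E)\le1/d+\negl$ for infinitely many $d$. For these $d$, once they are large,
\[
\TV(\mu,\nu)\ge\mu(S\setminus E)-\nu(S\setminus E)\ge1-3/d .
\]

\medskip\noindent\emph{Part (ii).} Use the coin program of Appendix~\ref{pfconvert}, with $M=\poly(d)$. Keep its draws and replace its predictions as follows.

Consider a drop. Let $b$ be the dropped bit, and let $Z$ consist of the prompt and the remaining memory. Since $K$ is a power of two, $(Z,b)$ is computed from fair coins by a polynomial-size circuit. Apply the theorem of \citet{il} to the map from the coins to $Z$. Including the index of the drop in both input and output handles all drops with one family. For any inverse polynomial $\alpha$, we obtain a circuit that samples a bit $b'$ from $Z$, with $(Z,b')$ within $\alpha^2$ of $(Z,b)$ in total variation.

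Let $p(Z)=\Pr[b=1\mid Z]$. Average $\lceil\alpha^{-4}\rceil$ independent copies of $b'$, and fix the random coins of this procedure at a best value. This gives a deterministic polynomial-size circuit $\hat p$ with $\E|\hat p(Z)-p(Z)|\le2\alpha^2$. Use the prediction $(1-2\alpha)\hat p+\alpha$, rounded to a dyadic grid of mesh at most $\alpha^2$. Refining the grid does not affect the draws.

The prediction $(1-2\alpha)p+\alpha$ has expected logarithmic loss at most $H(b\mid Z)+O(\alpha)$. The loss is $(2/\alpha)$-Lipschitz on $[\alpha/2,1-\alpha/2]$. Our prediction therefore satisfies
\[
\E\log(1/\pi_t)\le H(b\mid Z)+O(\alpha).
\]
By the chain rule, a draw raises the entropy of the memory given $c$ by exactly $\E\log(1/\pi_t)$, and a drop lowers it by exactly $H(b\mid Z)$. For the output $X$ of the program, averaging over prompts gives
\begin{equation}\label{balance}
\E V\ge H(X\mid c)-O(n\alpha).
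\end{equation}

We now compare $H(X)$ with $h(\mu_c)$ for fixed $c$. Let $\zeta\le M/R^4$ be the probability that $Y_N$ lies outside the box, and let $h_2$ be the binary entropy. Split according to this event. Inside the box, bound the entropy within each cube by that of the uniform law. Outside, use the Gaussian maximum-entropy bound. This gives
\[
h(\mu_c)\le H([Y_N])+d\log w+\zeta d\log\frac1w+h_2(\zeta)+\frac{\zeta d}2\log\frac{2\pi eM}{\zeta}.
\]
For large $K$, the laws of $X$ and $[Y_N]$ are within $\theta=C_MR^{-4}$ in total variation. Their entropies thus differ by at most $\theta dk\log2+h_2(\theta)$. Together these bounds give $H(X)+d\log w\ge h(\mu_c)-C_M/R$.

Take $\alpha\le1/(nR)$, and apply Proposition~\ref{compile} with error $1/R$. With \eqref{balance} we obtain
\[
\E_ch(\nu_c)\ge\E_ch(\mu_c)-C_M/R,\qquad\sup_cW_2(\nu_c,\mu_c)\le C_M/R .
\]
Finally, $\mu_c$ is the law of $B+\sigma\xi$, where $B=\rho Y_{N-1}+u_{N-1}(Y_{N-1},c)$ and $\xi$ is an independent standard Gaussian. The density of such a law satisfies $|\nabla\log\mu_c(y)|\le(3|y|+4\E|B|)/\sigma^2$ \citep[Proposition~2]{polywu}. So \eqref{cross} applies both to $g=\log\mu_c$ and to $g=\log\gamma$. It yields
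\[
\E_c\KL(\nu_c\|\mu_c)\le C_M/R,\qquad\cD(\nu)\le\cD(\mu)+C_M/R .
\]
Choosing $R$ of order $C_M/\varepsilon$ completes the proof. \qed

\end{document}
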